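# The Maximal Order of Multipoint Methods without Derivatives for Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the maximal convergence order of deterministic methods without memory that approximate a simple solution of $n\ge2$ real equations in $n$ unknowns from $N$ values of the vector function per step. It is the coefficient of $t^N$ in $(t+t^n\Theta(t))/(1-\Theta(t))$, where $\Theta(t)=\sum_{m\ge0}t^{\binom{n+m}{n}}$. For $n=1$, this expression reduces to the Kung–Traub order $2^{N-1}$. For $n=2$, it gives $1,1,2,3,5,7,11,18,27,\dots$ An explicit rational method attains this order, in exact arithmetic, for every system of class $C^N$, with no general position assumption on its points. Conversely, for every such method, there is one real analytic system on which each larger order fails. As an application, we find the least number of function values needed for order seven in every dimension.

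**Keywords:** nonlinear systems; derivative-free method; maximal order; Kung–Traub problem; local convergence

## 1. Introduction

Many computational problems lead to an equation

$$G(y)=0,\tag{1}$$

where $G$ maps an open subset of $\mathbb R^n$ into $\mathbb R^n$ and only its values are available. A solution $y_*$ is *simple* if $G'(y_*)$ is invertible. Steffensen's method approximates such a solution with order two, and many schemes add substeps to raise the order [1,2]. Wang, Zhang, Qian and Teng [3] proposed the following as a seventh order method:

$$\begin{aligned}
s&=y-A^{-1}G(y),\qquad A=G[y+G(y),y-G(y)],\\
z&=s-(3I-2A^{-1}G[s,y])A^{-1}G(s),\\
y_+&=z-\left(\tfrac{13}4I-T\left(\tfrac72I-\tfrac54T\right)\right)A^{-1}G(z),\qquad T=A^{-1}G[z,s].
\end{aligned}\tag{2}$$

Argyros, Sharma, Argyros and Parhi [4] studied its local convergence under first order conditions. With the usual componentwise divided differences, a step of (2) takes $3n+2$ values of $G$. Behind all such constructions lies one question: what is the highest order that a given number of values can deliver?

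We consider every deterministic *method without memory that uses $N$ values*. Starting from $y$, it computes

$$x_k=\Phi_k\big(y,G(x_1),\dots,G(x_{k-1})\big),\qquad k=1,\dots,N+1,\tag{3}$$

and takes $x_{N+1}$ as the next iterate. The rules $\Phi_k$ are arbitrary maps. The method has *order* $q$ on a class of systems if, for every system in the class and every simple solution, there is a constant $C$ with $|x_{N+1}-y_*|\le C|y-y_*|^q$ for all $y$ near $y_*$.

For $n=1$, Kung and Traub [5] reached order $2^{N-1}$ and conjectured that it is maximal. Colbrook [6] recently proved their conjecture. Castro Marín [7] carried the scalar bound over to systems by means of diagonal equations, leaving attainability open. On the constructive side, freezing one finite difference matrix gives order $N-n+1$ [8,9]. Interpolation can do better, but in several variables its classical analysis requires the points to be in a suitable position [10,11]. To our knowledge, the maximal order for all $N$ has not been known in any dimension $n\ge2$.

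We show that it equals $p_n(N)$, where

$$\sum_{N\ge1}p_n(N)t^N=\frac{t+t^n\Theta(t)}{1-\Theta(t)},\qquad \Theta(t)=\sum_{m\ge0}t^{D_m},\qquad D_m=\binom{n+m}{n}.\tag{4}$$

The upper bound holds already for real analytic systems. For $N\le n$, we have $p_n(N)=1$. For $N\ge n+1$, the order is attained on $C^N$ systems by the method

$$\begin{aligned}
&x_1=y,\qquad x_{1+i}=y+|G(y)|^2e_i\quad(1\le i\le n),\\
&x_{k+1}=y+\sum_{j=1}^k\lambda_j(x_j-y)\quad(n+1\le k\le N),\\
&\text{where}\quad\sum_{j=1}^k\frac{\lambda_j}{1-\langle G(x_i),G(x_j)\rangle}=1\quad(1\le i\le k).
\end{aligned}\tag{5}$$

Here $e_i$ are the coordinate vectors and the norm is Euclidean. The method stops if it evaluates $G$ at a solution. It resembles Anderson mixing [12], with a nonlinear kernel in place of the inner product of the residuals.

Both halves of the proof measure how much freedom the known values leave to the Taylor coefficients at the solution. Perturbing an equation without changing the observed data is the approach of Brent, Winograd and Wolfe [13]. Wronskians, and the construction of a single equation that defeats all larger orders, appear in the scalar proofs [6,7]. The new difficulty for systems is that points in special position may give unexpectedly accurate information. The tight cluster at the start of (5) makes use of this, and we have to show that no other configuration gains more.

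Section 2 introduces the exponents and the volumes used throughout. Section 3 proves the local convergence of (5). Section 4 proves that its order is maximal. Examples are given in Section 5 and conclusions in Section 6.

## 2. Exponents and Volumes

### 2.1. Exponents

Fix $n\ge2$, write $p=p_n$, and put $p(j)=0$ for $j\le0$. Let $\iota(j)=1$ if $j$ is one of the numbers $D_m$, and $\iota(j)=0$ otherwise. Let $\mu(j)=\sum_{i\le j}\iota(i)$. For $J\ge1$, the equality $\mu(J)=m$ means that $D_{m-1}\le J<D_m$.

By (4), $p(1)=1$ and, for $j\ge2$,

$$p(j)=p(j-1)+p(j-n-1)+\iota(j-n)+S(j),\qquad S(j)=\sum_{m\ge2}p(j-D_m).\tag{6}$$

Thus $p$ and $S$ are nondecreasing, and $p(j)=\max\{1,j-n+1\}$ for $1\le j\le2n$. Also $p(j)>p(j-1)$ for $j=1$ and for $j\ge n+1$. In particular, $\iota(j)\le p(j)-p(j-1)$ for all $j$.

For $k\ge n+1$ and $J\ge1$, define

$$E(k,J)=1+\mu(k+J-1-n)+\sum_{j=1}^{k-1}\big(\mu(k+J-1-j)-1\big)p(j).$$

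Summing (6) gives the first identity below, and the second follows from the definition:

$$E(k,1)=p(k),\qquad E(k+1,J)=E(k,J+1)+(\mu(J)-1)p(k).\tag{7}$$

With $m=\mu(J)$, we have $J+n-1<D_{m+1}$, so

$$E(n+1,J)=m+1+\sum_{i=0}^{n-1}(\mu(J+i)-1)=m+1+n(m-1)+(J+n-D_m)_+.\tag{8}$$

The next lemma will show that evaluations far from the solution do not pay.

**Lemma 1.** *Let $k\ge n+1$.*

(i) *If $n\ge4$, then $p(k)\ge p(k-2)+p(k-n+1)$.*

(ii) *If $n\in\{2,3\}$ and $m=\mu(J)\ge2$, then $E(k+1,J)\ge E(k,J)+m\,p(k-2)$.*

**Proof.** (i) We use induction on $k$. Put $M=k-n+1$. For $M=2$, the claim reads $2\ge1+1$. Let $M\ge3$ and $\kappa(j)=\iota(j)+\iota(j-1)\in\{0,1\}$. Applying (6) at $k,k-1,M,M-1$, we see that it suffices to prove

$$p(M-n-1)+p(M-n-2)+\kappa(M-n)\le p(M-3)+\kappa(M-1)+S(k)-S(M).$$

For $M\le2n+2$, the two sides are as follows.

| $M$ | $3,\dots,n$ | $n+1$ | $n+2,\dots,2n$ | $2n+1$ | $2n+2$ |
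|---|---|---|---|---|---|
| left side | 0 | 1 | 2 | 3 | 4 |
| right side, at least | 0 | 1 | 2 | $n-1$ | $n$ |

For $M\ge2n+3$, the induction hypothesis gives

$$p(M-3)\ge p(M-5)+p(M-n-2)\ge p(M-n-1)+p(M-n-2).$$

If $\kappa(M-n)=1$ in this range, then $M\ge D_2+n$. Hence $S(k)-S(M)\ge p(k-D_2)-p(M-D_2)\ge1$.

(ii) By (7) and the definition of $E$,

$$E(k+1,J)-E(k,J)\ge(m-1)p(k)+p(k+J-D_m).$$

Let $n=2$. It suffices to show that $p(k)\ge2p(k-2)$. This holds for $k=3$. For $k\ge4$, formula (6) gives

$$p(k)-2p(k-2)\ge p(k-4)-p(k-5)-\iota(k-4)\ge0.$$

Let $n=3$. We claim that $p(k)+p(k-6)\ge2p(k-2)$. This holds for $k=4$. For $k\ge5$, formula (6) gives

$$p(k)+p(k-6)-2p(k-2)\ge p(k-5)-p(k-7)-\iota(k-5)-\iota(k-6)\ge0.$$

The claim settles $m=2$, because then $J-D_2\ge-6$. Adding the inequality $p(k)\ge p(k-2)+p(k-6)$ to it gives $2p(k)\ge3p(k-2)$, which settles $m\ge3$. □

### 2.2. Volumes

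Let $\Omega=\{x\in\mathbb R^n:|x|<1/2\}$, and let $B(\xi,r)$ denote a closed ball in $\mathbb C^n$. Let $\mathcal H$ be the Drury–Arveson space [14] of complex power series $g=\sum g_\alpha z^\alpha$ with

$$\|g\|_0^2=\sum_\alpha\frac{\alpha!}{|\alpha|!}|g_\alpha|^2<\infty.$$

Its reproducing kernel is $(1-\langle z,w\rangle)^{-1}$, and multiplication by a coordinate is a contraction. We equip it with the norm $\|g\|^2=\|g\|_0^2+\gamma|g(y)|^2$, where $y\in\Omega$ and $\gamma\ge0$ will be specified.

All degrees and indices below are bounded in terms of $n$ and $N$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ are independent of the evaluation points, of $\gamma$, and of the small parameter $h$ used later. Two elementary facts will be used freely:

- The derivatives of $g$ are $O(\|g\|)$ on $B(0,3/4)$.
- If $Q$ is a polynomial and $|Q|$ is the Euclidean norm of its coefficients, then $\|Qg\|\lesssim|Q|\,\|g\|$.

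For a tuple $A$ of functionals and a closed subspace $V$, let $\operatorname{vol}_V(A)$ be the square root of the Gram determinant of $A$ in $V^*$. It is the norm of the exterior product of these functionals. Gram–Schmidt orthogonalization gives

$$\operatorname{vol}_V(A,A')=\operatorname{vol}_V(A)\,\operatorname{vol}_{V\cap\ker A}(A').\tag{9}$$

Now let $V$ consist of the functions that vanish on a finite set $X\subset\Omega$. Let $u(\eta)$ be the norm on $V$ of the evaluation functional $\mathrm{ev}_\eta$. For $\eta\notin X$, the unit vector $\psi\in V$ with $\psi(\eta)=u(\eta)$ is called *extremal* at $\eta$. Its coefficients are real when $\eta$ is real.

Fix $\eta\in B(0,3/4)\setminus X$. Let $V^m(\eta)$ consist of those $g\in V$ whose Taylor coefficients $\partial^\alpha_\eta g$ at $\eta$ vanish for $|\alpha|<m$. The map

$$V^m(\eta)\ni g\longmapsto(\partial^\alpha_\eta g)_{|\alpha|=m}$$

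sends $g$ to its *leading form*. Denote its singular values by $s_{D_{m-1}+1}\ge\dots\ge s_{D_m}$, where $D_{-1}=0$. Put

$$\sigma_m=s_{D_{m-1}+1},\qquad\omega_J=s_1s_2\cdots s_J.$$

Testing on the functions $\psi\,Q(\cdot-\eta)$, with $\psi$ extremal and $Q$ homogeneous, shows that

$$u(\eta)=s_1\lesssim s_j\lesssim1.\tag{10}$$

Let $\partial^{<m}$ be the tuple of all $\partial^\alpha_\eta$ with $|\alpha|<m$. By (9) and the singular value decomposition,

$$\omega_J=\max_\Lambda\operatorname{vol}_V(\partial^{<m},\Lambda)\qquad(D_{m-1}\le J\le D_m).\tag{11}$$

Here $\Lambda$ runs over the tuples of $J-D_{m-1}$ functionals $\sum_{|\alpha|=m}c_\alpha\partial^\alpha_\eta$ with $|c|\le1$.

Add a new point $x\in\Omega$, $x\ne\eta$, to $X$, and mark the new quantities with a prime. By (9),

$$u(x)\operatorname{vol}_{V'}(A)=\operatorname{vol}_V(A,\mathrm{ev}_x)=\operatorname{vol}_V(A)\,\big\|\mathrm{ev}_x|_{V\cap\ker A}\big\|.\tag{12}$$

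In particular, for $m\ge1$,

$$\delta_m:=\frac{\|\mathrm{ev}_x|_{V^m(\eta)}\|}{u(x)}=\frac{\omega'_{D_{m-1}}}{\omega_{D_{m-1}}}.\tag{13}$$

**Lemma 2.** *Let $t=|x-\eta|$, $J\ge1$ and $m=\mu(J)$. Then:*

(i) *$\delta_m\gtrsim t^{m-1}\delta_1\gtrsim t^m$.*

(ii) *$s'_j\ge s_{j+1}$ whenever $\iota(j)=0$, and $\omega'_J\ge\delta_m\,\omega_{J+1}/\sigma_m$.*

(iii) *$\omega'_J\gtrsim t^m\omega_J$.*

(iv) *If $t\lesssim u(\eta)$, then $u(x)\,\omega'_J\lesssim t^m\omega_{J+1}$.*

**Proof.** (i) Multiply repeatedly by an affine function with unit gradient that vanishes at $\eta$ and equals $t$ at $x$.

(ii) Passing to $V'$ imposes one linear condition, so the singular values of each leading form map interlace. This is the first claim. Together with (13), it gives the second.

(iii) Let $v$ be the unit vector proportional to $((x-\eta)^\alpha)_{|\alpha|=m}$. Identify the functionals in (11) with their coefficient vectors. Let $\Lambda_0$ attain the maximum. Since $J<D_m$, there is an orthonormal tuple $\Lambda_1$ of the same length that is orthogonal to $v$. Put $\Lambda_\nu=(1-\nu)\Lambda_0+\nu\Lambda_1$.

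Both $\operatorname{vol}_V(\partial^{<m},\Lambda_\nu)^2$ and the Euclidean Gram determinant of $(\Lambda_\nu,v)$ are polynomials of bounded degree in $\nu\in[0,1]$. At some common point, both are therefore at least a constant times their maxima. For that $\nu$, the tuple $A=(\partial^{<m},\Lambda_\nu)$ has volume $\gtrsim\omega_J$, and $v$ is at distance $\gtrsim1$ from the span of $\Lambda_\nu$.

Hence there is a form $Q$ of degree $m$, annihilated by $\Lambda_\nu$, with $|Q|=1$ and $|Q(x-\eta)|\gtrsim t^m$. If $\varphi$ is extremal at $x$, then $\varphi\,Q(\cdot-\eta)$ lies in $V\cap\ker A$ and has modulus $\gtrsim t^mu(x)$ at $x$. Apply (12).

(iv) Expand $\mathrm{ev}_x$ at $\eta$ by Taylor's formula. The terms of degree less than $m$ do not contribute to $\operatorname{vol}_V(\partial^{<m},\Lambda,\mathrm{ev}_x)$. By (11), the term of degree $m$ contributes $O(t^m\omega_{J+1})$ and the remainder contributes $O(t^{m+1}\omega_J)$. By (10), $t\omega_J\lesssim\omega_{J+1}$. Apply (12) and maximize over $\Lambda$. □

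When points are added one at a time, $V_k$, $u_k$, $s_j^k$ and $\omega_J^k$ refer to the first $k$ points.

## 3. Local Convergence

We need the following property of Kergin interpolation [15,16]. Let $f$ be of class $C^N$ on a closed ball, and let at most $N+1$ points of the ball be given. Then some polynomial of degree at most $N$ agrees with $f$ at these points and has coefficients $O(\|f\|_{C^N})$, uniformly in the points.

**Theorem 1.** *Let $n\ge2$ and $N\ge n+1$. Suppose that $G$ is of class $C^N$ near a simple solution $y_*$. Then, for all $y$ sufficiently close to $y_*$, method (5) is well defined, and either it stops at $y_*$ or*

$$|x_{N+1}-y_*|\le C\,|y-y_*|^{p_n(N)},$$

*where $C$ is independent of $y$.*

**Proof.** Put $h=|G(y)|\asymp|y-y_*|$ and $w_j=G(x_j)$. We may assume that no evaluated $w_j$ is zero. Let $H=G^{-1}-y$ on a fixed small ball about $0$. We apply Section 2.2 with $\gamma=0$, $\eta=0$ and the points $w_j$. We shall show by induction that

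$$\omega_J^k\lesssim h^{E(k,J)}\qquad(n+1\le k\le N,\quad1\le J\le N+1-k).\tag{14}$$

*The initial cluster.* We have

$$w_{1+i}-w_1=h^2\big(G'(y_*)e_i+O(h)\big).\tag{15}$$

Consequently, suitable linear combinations $L_1,\dots,L_n$ of the functionals $\mathrm{ev}_{w_{1+i}}-\mathrm{ev}_{w_1}$ satisfy

$$L_ig=\frac{\partial g}{\partial z_i}(w_1)+O\big(h^2\max|D^2g|\big),$$

with the maximum taken over the convex hull of the cluster. Let $m=\mu(J)$ and

$$L_0=m\,\mathrm{ev}_{w_1}-\sum_{i=1}^n(w_1)_iL_i.$$

The common kernel of $L=(L_0,\dots,L_n)$ is $V_{n+1}$. Testing on $1,z_1,\dots,z_n$ gives $\operatorname{vol}_{\mathcal H}(L)\ge1$. By (9) and (11),

$$\omega_J^{n+1}\lesssim\max_\Lambda\operatorname{vol}_{\mathcal H^m(0)}(\Lambda,L).$$

On $\mathcal H^m(0)$, Euler's identity for forms of degree $m$ shows that $L_0$ has norm $O(h^{m+1})$. Each other $L_i$ is $h^{m-1}$ times a bounded functional of the leading form, plus a functional of norm $O(h^m)$. In a nonzero exterior product with $\Lambda$, at most $D_m-J$ further factors can be functionals of the leading form. Expanding the product and using (8), we obtain (14) for $k=n+1$.

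*The later points.* Suppose that $w_1,\dots,w_k$ are distinct and that (14) holds for $k$. The matrix in (5) is then positive definite. Let $H_k\in\mathcal H^n$ be the interpolant of least norm of $H$ at these points. The reproducing kernel formula gives $x_{k+1}=y+H_k(0)$.

Compare $H_k$ with the Kergin interpolant at $w_1,\dots,w_k,w$. It follows that $\|H_k\|\lesssim1$ and that, for real $w$ near $0$,

$$|H_k(w)-H(w)|\lesssim u_k(w).\tag{16}$$

Taking $w=0$, we obtain

$$|w_{k+1}|\asymp|x_{k+1}-y_*|\lesssim u_k(0)=\omega_1^k\lesssim h^{p(k)}.\tag{17}$$

By (15) and the interpolation conditions, $H_k'(0)G'(y_*)=I+O(h)$. Moreover, $H(w_{k+1})=H_k(0)$. Hence (16) also gives

$$|w_{k+1}|\lesssim|H_k(w_{k+1})-H_k(0)|\lesssim u_k(w_{k+1}).\tag{18}$$

In particular, a nonzero $w_{k+1}$ differs from the earlier points. If $k<N$, then Lemma 2(iv), (17) and (18) yield

$$\omega_J^{k+1}\lesssim|w_{k+1}|^{\mu(J)-1}\,\omega_{J+1}^k\lesssim h^{(\mu(J)-1)p(k)+E(k,J+1)}.$$

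By (7), the induction is complete. The theorem is (17) for $k=N$. □

**Remark 1.** No angle between the later residuals has been bounded from below. Estimate (18), which holds automatically, takes the place of the usual general position hypothesis.

## 4. Maximality of the Order

**Theorem 2.** *Let $n\ge2$ and $N\ge1$. For every method (3), there are a real analytic map $G:\mathbb R^n\to\mathbb R^n$, a simple solution $y_*$, and starting points $y_i\to y_*$ with $y_i\ne y_*$, whose next iterates $y_i^+$ satisfy*

$$\frac{|y_i^+-y_*|}{|y_i-y_*|^q}\longrightarrow\infty\qquad\text{for every }q>p_n(N).$$

The map $x\mapsto x/(2\sqrt{1+|x|^2})$ is a Lipschitz analytic diffeomorphism of $\mathbb R^n$ onto $\Omega$. It therefore suffices to treat methods whose points all lie in $\Omega$, and to construct $G$ on $\Omega$. We may also assume that $x_1,\dots,x_N$ are distinct, since a repeated evaluation can be replaced by a new one whose result is ignored.

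We first treat a single starting point.

### 4.1. Choice of the Equation

**Lemma 3.** *Let $F_1,\dots,F_l$ be holomorphic maps from $B(\xi,1/4)$ into Hilbert spaces, bounded by $K$, where $\xi$ is real. Suppose that $\sup_{B(\xi,R)}\|F_i\|\ge R^d$ for every $i$, where $d$ is a positive integer. If $R$ is small in terms of $n,l,d,K$, then there is a real point $\xi'\in B(\xi,R)$ such that, for every $i$,*

$$F_i(\xi')\ne0,\qquad\|F_i(\eta)-F_i(\xi')\|\le\tfrac14\|F_i(\xi')\|\quad\text{on }B(\xi',c_1R).$$

*The constant $c_1\in(0,1)$ depends only on $n,l,d$.*

**Proof.** Let $\Pi_i$ be the Taylor polynomial of degree $d$ of $F_i(\xi+R\,\cdot)$, and let $M_i$ be the maximum of its norm on $B(0,2)$. The Taylor remainder on that ball is $O(R^{d+1})=o(M_i)$.

Each $\Pi_i$ takes values in a space of bounded dimension, and a product of nonzero real polynomials cannot vanish on a real ball. By compactness, there is a real point of the unit ball at which $\|\Pi_i\|\ge c_0M_i$ for all $i$, with $c_0=c_0(n,l,d)>0$. Cauchy's estimate around that point finishes the proof. □

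Fix the following data:

- a map $G_0\in\mathcal H^n$ with real coefficients and a zero $y\in\Omega$;
- a real polynomial $\pi$ with $\pi(y)\ne0$;
- a number $\varepsilon>0$.

We start the method at $y$ and move the zero while it runs. Let $h$ be small, and use Section 2.2 with $\gamma=h^{-2}$ and the points $x_k$. On $B(y,h)$, we have

$$u_0\asymp h,\qquad\omega_J^0\asymp h.\tag{19}$$

Indeed, $|g(\eta)|\lesssim h\|g\|$ there, while the constant $h$ and the monomials $(z-\eta)^\alpha$, $\alpha\ne0$, have bounded norms.

Fix a small $\theta>0$, independent of $h$, and put $\xi_0=y$. For $k=1,\dots,N+1$, proceed as follows.

1. Compute $x_k$ by (3) from the values of $G_{k-1}$ at $x_1,\dots,x_{k-1}$. Put $R_k=\theta^ku_{k-1}(\xi_{k-1})$.

2. Choose a real $\xi_k\in B(\xi_{k-1},R_k)$ by Lemma 3. Apply it to the maps $\eta-y$ and $\eta-x_k$ and, if $k\le N$, to the maps $\bigwedge_{|\alpha|\le m}\partial^\alpha_\eta|_{V_k}$, $0\le m\le N$. The norms of the latter are $\omega^k_{D_m}(\eta)$.

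3. With $\psi_k\in V_{k-1}$ extremal at $\xi_k$, put
$$G_k=G_{k-1}-\frac{\pi\psi_k}{\pi(\xi_k)\psi_k(\xi_k)}\,G_{k-1}(\xi_k).$$

We check inductively that this is possible. On $B(\xi_{k-1},R_k)$, the function $u_{k-1}$ is comparable to its value at the center, with constants independent of $\theta$. This follows from (19) for $k=1$, and from the preceding use of Lemma 3 for $k\ge2$. Hence $R_{k+1}\le C\theta R_k\le c_1R_k/4$ for small $\theta$, which carries the comparison to the next step.

At a point of $B(\xi_{k-1},R_k)$ with $|\eta-x_k|\ge R_k$, Lemma 2(i) gives $u_k\gtrsim R_k^2$. By (10), Lemma 3 therefore applies for small $h$, with $d=2D_N+1$. Finally, $G_{k-1}(\xi_{k-1})=0$, so the coefficient of $\pi\psi_k$ in step 3 is $O(\theta^k)$.

Put $G=G_{N+1}$, $\xi=\xi_{N+1}$ and $r_k=c_1R_k/2$. For small $\theta$,

$$G=G_0+\pi g,\qquad\|g\|_0\le\varepsilon,\qquad G(\xi)=0,\qquad0<|\xi-y|\le h.\tag{20}$$

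Each correction vanishes at the earlier evaluation points. Thus the method, applied to $G$ from $y$, produces exactly $x_1,\dots,x_{N+1}$.

From now on, $\theta$ is fixed and constants may depend on it. The radii $r_k$ decrease, and $B(\xi,r_k)\subset B(\xi_k,c_1R_k)$. The following conditions therefore hold.

($a_1$) For $1\le k\le N+1$, we have $r_k\asymp u_{k-1}(\xi)$ and $|x_k-\xi|\ge r_k$.

($a_2$) For $1\le k\le N$, $0\le m\le N$ and $\eta\in B(\xi,r_k)$, we have $\frac12\le\omega^k_{D_m}(\eta)/\omega^k_{D_m}(\xi)\le2$.

### 4.2. The Gain from One Evaluation

Fix $k$, and write $x=x_k$, $r=r_k$ and $t=|x-\xi|\ge r$. A *small ball* is a ball $B(\xi,cr)$ with $c>0$ independent of $h$. We may decrease $c$ finitely many times.

We need a way to move a multiple zero. Let $g,\chi\in\mathcal H$ have bounded norms. Suppose that $g\in\mathcal H^m(\xi)$, $m\ge1$, has leading form $Q$, and that $U=|\chi(\xi)|\gtrsim r$. Then $|\chi|\asymp U$ on a small ball. For $\eta$ in that ball, let $T_\eta$ be the Taylor polynomial of degree $m-1$ of $g/\chi$ at $\eta$. Put

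$$g_\eta=g-\chi T_\eta,\qquad P(\eta)=T_\eta(x).$$

Thus $g_\eta\in\mathcal H^m(\eta)$, $g_\xi=g$ and $g_\eta(x)=g(x)-\chi(x)P(\eta)$. Let $\ell$ be the affine Taylor polynomial of $\chi$ at $\xi$, and put

$$\tau=\frac{\ell(x)}{\chi(\xi)},\qquad\zeta=\frac{\chi(\xi)}{\ell(\eta)}(\eta-\xi).$$

On a small ball, $\eta\mapsto\zeta$ is a holomorphic change of variables whose derivative is close to $I$.

**Lemma 4.** *On a small ball, $\|g_\eta\|\lesssim1$ and*

$$\chi(\eta)\nabla P(\eta)=\frac1{(m-1)!}D^mg_\eta(\eta)\big[\,\cdot\,,(x-\eta)^{m-1}\big],\tag{21}$$

$$\chi(\xi)P(\eta)=\frac{Q(x-\xi)-Q(x-\xi-\tau\zeta)}{\tau}+O(rt^m).\tag{22}$$

*The quotient is understood as a polynomial in $\tau$. Moreover, on any sufficiently small such ball,*

$$|\tau|^{m-1}r^m|Q|\lesssim U\sup|P|+rt^m.\tag{23}$$

**Proof.** On a small ball, $|g/\chi|\lesssim r^{m-1}$. By Cauchy's estimates, the coefficients of $T_\eta$ are bounded, so $\|g_\eta\|\lesssim1$. Differentiating a Taylor polynomial with respect to its center gives (21).

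Put $f=Q(\cdot-\xi)/\ell$. The function

$$z\longmapsto\frac1{\ell(z)}\left[Q(z-\xi)-Q\Big(z-\xi-\frac{\ell(z)}{\ell(\eta)}(\eta-\xi)\Big)\right]$$

is a polynomial of degree at most $m-1$, and its difference from $f$ vanishes to order $m$ at $\eta$. It is therefore the Taylor polynomial of $f$ at $\eta$.

On a small ball, $U|g/\chi-f|\lesssim r^{m+1}$. By Cauchy's estimates, $U$ times the difference of the two Taylor polynomials at $x$ is $O(\sum_{j<m}r^{m+1-j}t^j)=O(rt^m)$. This proves (22). The part of degree $m$ in $\zeta$ of the quotient in (22) is $\pm\tau^{m-1}Q(\zeta)$, so Cauchy's estimate gives (23). □

The next lemma is the central estimate. It controls every position of $x_k$ near the solution, including positions arbitrarily close to $x_{k-1}$.

**Lemma 5.** *Let $3\le k\le N$ and $1\le m\le N$. Let $\sigma_m$ and $\delta_m$ refer to the addition of $x_k$ to the first $k-1$ points, at $\eta=\xi$. If $m=1$, or if $t\le r_{k-2}/8$, then*

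$$\delta_m\gtrsim r^{m-1}\sigma_m.$$

**Proof.** Write $V=V_{k-1}$, $u=u_{k-1}$ and $\delta=\delta_m$. By Lemma 2(i), $t^m\lesssim\delta$. By (13) and ($a_2$),

$$|f(x)|\le4\delta\,u(x)\|f\|\qquad\big(f\in V^m(\eta),\ \eta\in B(\xi,r)\big).\tag{24}$$

*Step 1.* Add or subtract the extremal functions of $V$ at $\xi$ and at $x$, according to the sign of their inner product. This gives $\psi\in V$ with

$$\|\psi\|\le2,\qquad|\psi(\xi)|\asymp u(\xi)\asymp r,\qquad|\psi(x)|\ge u(x).$$

Apply Lemma 4 with $\chi=\psi$ to a unit vector $g\in V^m(\xi)$. Since $g_\eta\in V^m(\eta)$, estimate (24) gives $|P|\lesssim\delta$. By (23),

$$|\tau|^{m-1}r^{m-1}\sigma_m\lesssim\delta.$$

This proves the lemma if $m=1$ or $|\tau|\ge1$. If $m\ge2$ and $t^2\ge r$, the lemma follows from $\delta\gtrsim t^m\ge r^{m-1}$ and (10). In the remaining case,

$$u(x)\le|\psi(x)|\le|\tau\psi(\xi)|+O(t^2)\lesssim r.$$

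The bound $|P|\lesssim\delta$, Cauchy's estimate and (21) also give $|D^mg(\xi)[\,\cdot\,,(x-\xi)^{m-1}]|\lesssim\delta$. This last argument works with any point of a small ball in place of $\xi$. Thus, for $\eta$ in a small ball and $f\in V^m(\eta)$ of bounded norm,

$$|f(x)|\lesssim r\delta,\qquad\big|D^mf(\eta)[\,\cdot\,,(x-\eta)^{m-1}]\big|\lesssim\delta.\tag{25}$$

*Step 2.* Let $W=V_{k-2}$. We now apply Lemma 4 with $\chi\in W$ extremal at $\xi$, so that $U=u_{k-2}(\xi)\gtrsim r$. By ($a_2$), $|\chi|\le2U$ on $B(\xi,r_{k-2})$. Since $t\le r_{k-2}/8$, Schwarz's lemma gives $|\chi(x)|\asymp U$ and $|\tau|\asymp1$.

Choose a unit vector $g\in V^m(\xi)$ with $|Q|=\sigma_m$. Choose a unit vector $\tilde g\in W^m(\xi)$ that maximizes $|\tilde g(x_{k-1})|$. By (13) and ($a_2$), the norm of $\mathrm{ev}_{x_{k-1}}$ on $W^m(\eta)$ is at most $4|\tilde g(x_{k-1})|$ for $\eta\in B(\xi,r)$. Hence the holomorphic functions

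$$\frac{g_\eta(x_{k-1})}{\tilde g(x_{k-1})},\qquad\frac{\tilde g_\eta(x_{k-1})}{\tilde g(x_{k-1})}$$

are bounded. Their values at $\xi$ are $0$ and $1$. Their quotient $\beta(\eta)$ is therefore holomorphic and bounded on a small ball, and

$$\beta(\xi)=0,\qquad g_\eta-\beta(\eta)\tilde g_\eta\in V^m(\eta).$$

Put $a(\eta)=Ug_\eta(x)/\chi(x)$ and $b(\eta)=U\tilde g_\eta(x)/\chi(x)$. By (25) and (21),

$$|a-\beta b|\lesssim r\delta,\qquad|\nabla a-\beta\nabla b|\lesssim\delta.\tag{26}$$

Apply Cauchy's estimate to the first inequality and compare with the second. This gives $|b\nabla\beta|\lesssim\delta$. By (22), $b=b_0+O(r\delta)$, where $b_0$ is a polynomial of degree at most $m$ in $\zeta$. Since $|\nabla\beta|\lesssim1/r$, we also have $|b_0\nabla\beta|\lesssim\delta$.

We use the classical division inequality: for a ball $B$ and a function $\varphi$ holomorphic on the concentric ball $2B$,

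$$\sup_B|b_0|\,\sup_B|\varphi|\le3^m\sup_{2B}|b_0\varphi|.$$

To verify it, scale $B$ to radius one and take a complex line through the two maximum points, with origin at the maximum point of $|\varphi|$. On this line, write $b_0(z)=c\prod(z-z_j)$. Jensen's formula on the unit circle gives $|\varphi(0)|\,|c|\prod\max(1,|z_j|)\le\sup_{2B}|b_0\varphi|$. Finally, $|z-z_j|\le3\max(1,|z_j|)$ for $|z|\le2$.

Apply this inequality in the variable $\zeta$ to the components of $\nabla\beta$. On a small ball, we obtain $\sup|b_0|\,\sup|\nabla\beta|\lesssim\delta$. Since $\beta(\xi)=0$, it follows that $|\beta b|\lesssim r\delta$. By (26), $|a|\lesssim r\delta$. For the function $P$ associated with $g$, we conclude that

$$U|P(\eta)|=|a(\xi)-a(\eta)|\lesssim r\delta.$$

Now (23) gives $r^m\sigma_m\lesssim r\delta$. □

### 4.3. The Error Bound

**Proposition 1.** *For the equation (20) and all small $h$, we have $|x_{N+1}-\xi|\ge c\,h^{p(N)}$, where $c>0$ is independent of $h$.*

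**Proof.** All volumes are taken at $\xi$. By ($a_1$), it suffices to prove that $u_N\gtrsim h^{p(N)}$.

*The first $n$ points.* We show by induction that $u_k\asymp h$ for $k\le n$. Suppose that this holds for $k-1$, so that $r_k\asymp h$. Take an affine function $\ell$ with unit gradient that vanishes at $x_1,\dots,x_k$. Then

$$\sup_{B(\xi,r_k)}|\ell|=|\ell(\xi)|+r_k\gtrsim|\ell(y)|+h\gtrsim h\|\ell\|.$$

By ($a_2$), $u_k\gtrsim h$, and the reverse bound follows from (19). This proves the proposition for $N\le n$.

Let $N\ge n+1$. At each of the first $n$ evaluations, $\delta_1\asymp1$ and $t\gtrsim h$. Lemma 2(i),(ii) and (10) give $\omega_J^k\gtrsim h^{\mu(J)-1}\omega_{J+1}^{k-1}$. By (19),

$$\omega_J^n\gtrsim h^{1+\sum_{i=0}^{n-1}(\mu(J+i)-1)}.\tag{27}$$

*The remaining points.* We show by induction that

$$\omega_J^k\gtrsim h^{E(k,J)}\qquad(n+1\le k\le N,\quad1\le J\le N+1-k).\tag{28}$$

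Since $|x_{n+1}-\xi|\gtrsim h$, the case $k=n+1$ follows from (27), Lemma 2(iii) and (8).

Let $k\ge n+2$, $m=\mu(J)$ and $t=|x_k-\xi|$. The bounds already obtained give

$$r_{j+1}\asymp u_j\gtrsim h^{p(j)}\qquad(1\le j<k).$$

If $m=1$ or $t\le r_{k-2}/8$, then Lemmas 2(ii) and 5 give

$$\omega_J^k\gtrsim h^{(m-1)p(k-1)}\,\omega_{J+1}^{k-1},$$

and (28) follows from (7).

Otherwise, $m\ge2$ and $t\gtrsim h^{p(k-3)}$. For $n\in\{2,3\}$, Lemmas 2(iii) and 1(ii) give

$$\omega_J^k\gtrsim h^{mp(k-3)+E(k-1,J)}\ge h^{E(k,J)}.$$

For $n\ge4$, we use Lemma 5 with $m=1$, then interlacing $n-1$ times, and then (10):

$$\delta_1\gtrsim s_2^{k-1}\ge s_{n+1}^{k-n}\gtrsim u_{k-n}\gtrsim h^{p(k-n)}.$$

By Lemma 2(i),(ii) and (10),

$$\omega_J^k\gtrsim h^{(m-1)p(k-3)+p(k-n)}\,\omega_{J+1}^{k-1}.$$

Lemma 1(i) shows that this exponent is at most $(m-1)p(k-1)$, so (28) follows from (7) again. Finally, take $k=N$ and $J=1$. □

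**Proof of Theorem 2.** Start with $G^{(1)}(x)=x$ and its zero $y_1=0$. At stage $i$, we have a map $G^{(i)}$ with a zero $y_i$ that differs from all evaluation points of the earlier stages. Choose a real polynomial $\pi_i$ that vanishes at those points but not at $y_i$.

Apply Section 4.1 and Proposition 1 with a scale $h_i\le1/8$. We obtain $G^{(i+1)}=G^{(i)}+\pi_ig_i$, a zero $y_{i+1}$, and a next iterate $y_i^+$, with

$$0<|y_{i+1}-y_i|\le h_i,\qquad d_i:=|y_i^+-y_{i+1}|\ge c_ih_i^{p(N)}.$$

We first choose $\varepsilon$ so that $\|\pi_ig_i\|_0\le\varepsilon_02^{-i}$, where $\varepsilon_0$ is a small constant. This fixes $c_i$. We then choose $h_i$ so small that $B(y_i,h_i)$ contains no evaluation point of the earlier stages and

$$c_ih_i^{p(N)}\ge2(2h_i)^{p(N)+1/i},\qquad h_i\le\tfrac14\min\{d_{i-1},|y_i-y_{i-1}|\}.$$

The last condition is omitted for $i=1$. By ($a_1$), $y_{i+1}$ also differs from the new evaluation points, so the construction continues.

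The maps converge in $\mathcal H^n$ to a real analytic map $G$ with $\|G'-I\|\le1/2$ on $\Omega$. The points $y_i$ converge to a simple zero $y_*\in\Omega$. Later stages do not change the values used at stage $i$, so the method applied to $G$ sends $y_i$ to $y_i^+$. Since $|y_*-y_{i+1}|\le2h_{i+1}$, we have $0<|y_i-y_*|\le2h_i$ and

$$|y_i^+-y_*|\ge d_i/2\ge|y_i-y_*|^{p(N)+1/i}.$$

This proves the theorem. □

**Corollary 1.** *For $n\ge2$ and $N\ge1$, the maximal order of the methods (3) is $p_n(N)$ on each of the classes of $C^N$, $C^\infty$ and real analytic systems, and it is attained.*

**Proof.** Combine Theorems 1 and 2. For $N\le n$, the rule $x_{N+1}=y$ has order one. □

## 5. Examples

**Example 1.** Table 1 is computed from (6). Its first row shows the scalar Kung–Traub order for comparison.

**Table 1.** The maximal order $p_n(N)$.

| $n\backslash N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
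|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 | 1024 | 2048 |
| 2 | 1 | 2 | 3 | 5 | 7 | 11 | 18 | 27 | 41 | 65 | 101 |
| 3 | 1 | 1 | 2 | 3 | 4 | 6 | 8 | 11 | 15 | 22 | 31 |
| 4 | 1 | 1 | 1 | 2 | 3 | 4 | 5 | 7 | 9 | 12 | 16 |
| 5 | 1 | 1 | 1 | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 10 |

For $n\ge2$, we have $\Theta(0.64)<1$, so $p_n(N)=O(1.57^N)$. The scalar bound is therefore too large by an exponential factor in every such dimension.

**Example 2.** The frozen finite difference scheme has order $N-n+1$. By Corollary 1, it is optimal for $n+1\le N\le2n$. In particular, for $n\ge2$, no method with $n+2$ values has order four. The scheme first ceases to be optimal at $N=2n+1$, where the maximal order is $n+3$. In the plane, the points $x_4,x_5,x_6$ of (5) have orders $2,3,5$.

**Example 3.** The least number of values needed for order seven is $6$ for $n=2$, $8$ for $n=3$, $9$ for $n=4$, and $n+6$ for $n\ge5$. With the $3n+2$ values spent by method (2), the maximal order is

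$$p_2(8)=18,\qquad p_3(11)=22,\qquad p_n(3n+2)=\frac{(n+3)(n+4)}2\quad(n\ge4).$$

The last formula follows from (6), which gives $p(3n+2)=p(2n+1)+\sum_{j=n+1}^{2n+1}p(j)$ for $n\ge4$.

## 6. Conclusions

The Kung–Traub problem for deterministic methods that use only values of a real system has an exact answer, given by (4), for every dimension and every number of evaluations. Method (5) attains it, and so provides a benchmark for derivative-free schemes such as (2).

The result concerns local order in exact arithmetic, with one evaluation of the whole vector function as the unit of cost. The linear systems in (5) become ill conditioned near the solution, so a floating point implementation would require a stable reformulation. We have not determined the convergence radius of (5), or the least smoothness under which it keeps its order.

## References

1. Sharma, J.R.; Arora, H. An efficient derivative free iterative method for solving systems of nonlinear equations. *Appl. Anal. Discrete Math.* **2013**, *7*, 390–403.
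2. Wang, X.; Zhang, T. A family of Steffensen type methods with seventh-order convergence. *Numer. Algor.* **2013**, *62*, 429–444.
3. Wang, X.; Zhang, T.; Qian, W.; Teng, M. Seventh-order derivative-free iterative method for solving nonlinear systems. *Numer. Algor.* **2015**, *70*, 545–558.
4. Argyros, I.K.; Sharma, D.; Argyros, C.I.; Parhi, S.K. Extending the local convergence of a seventh convergence order method without derivatives. *Foundations* **2022**, *2*, 338–347.
5. Kung, H.T.; Traub, J.F. Optimal order of one-point and multipoint iteration. *J. ACM* **1974**, *21*, 643–651.
6. Colbrook, M.J. Adversarial Wronskians: A proof of the Kung–Traub conjecture. *arXiv* **2026**, arXiv:2610.40660.
7. Castro Marín, R.A. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. *arXiv* **2026**, arXiv:2611.08801.
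8. Traub, J.F. *Iterative Methods for the Solution of Equations*; Prentice-Hall: Englewood Cliffs, NJ, USA, 1964.
9. Brent, R.P. Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.* **1973**, *10*, 327–344.
10. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
11. Woźniakowski, H. Maximal stationary iterative methods for the solution of operator equations. *SIAM J. Numer. Anal.* **1974**, *11*, 934–949.
12. Anderson, D.G. Iterative procedures for nonlinear integral equations. *J. ACM* **1965**, *12*, 547–560.
13. Brent, R.; Winograd, S.; Wolfe, P. Optimal iterative processes for root-finding. *Numer. Math.* **1973**, *20*, 327–341.
14. Arveson, W. Subalgebras of C\*-algebras III: Multivariable operator theory. *Acta Math.* **1998**, *181*, 159–228.
15. Kergin, P. A natural interpolation of $C^K$ functions. *J. Approx. Theory* **1980**, *29*, 278–293.
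16. Micchelli, C.A.; Milman, P. A formula for Kergin interpolation in $\mathbb R^k$. *J. Approx. Theory* **1980**, *29*, 294–296.
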